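\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\J}{\mathcal J}
\newcommand{\V}{\mathcal V}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\xM}{\widehat x_{\mathrm M}}
\newcommand{\bD}{\mathbf D}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title[Mortensen observers and the curse of dimensionality]{Well-conditioned Mortensen observers of analytic systems escape the curse of dimensionality}
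\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The cost of tracking the Mortensen observer of an $n$-dimensional system to accuracy $\eps$ is studied. The system is assumed to be analytic, and the observer to be unique, continuous and uniformly well conditioned. For fixed bounds in these hypotheses and a fixed number of sensors, a recursive filter with $n\exp(O(\sqrt{\log(1/\eps)}))$ states reaches this accuracy uniformly in time. A symmetric negative semidefinite linear part of arbitrary norm, as in discretized parabolic equations, only adds a factor $\log\log(1/\eps)$ under the root. With five or more sensors, the square root is optimal: some quadratic systems of dimension $O(\sqrt{\log(1/\eps)})$ require $\exp(c\sqrt{\log(1/\eps)})$ states in every filter whose state depends continuously on the data. In particular, no such compression of higher order extended Kalman filters has size polynomial in $n$ and $\log(1/\eps)$ on this class.
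\end{abstract}

\maketitle

\section{Introduction}

Let a disturbed system and its measured output be given by
\begin{equation}\label{eq:sys}
\dot x=f(x)+Gv,\qquad x(0)=x_0+\eta,\qquad y=h(x)+\mu .
\end{equation}
The maps $f\colon\R^n\to\R^n$ and $h\colon\R^n\to\R^p$, the matrix $G\in\R^{n,m}$ and the vector $x_0$ are known, whereas $\eta$, $v$ and $\mu$ are not. Mortensen \cite{Mor} proposed to explain the data on $[0,t]$ by the trajectory that minimizes the energy
\begin{equation}\label{eq:cost}
E_t(x(0),v)=\frac12|x(0)-x_0|_\Gamma^2+\frac12\int_0^t|v|^2+|y-h(x)|^2\dd s ,
\end{equation}
where $\Gamma$ is symmetric positive definite. Weights on $v$ and on the residual can be absorbed into $G$, $h$ and $y$. The end point of the minimizing trajectory is the \emph{Mortensen observer} $\xM(t)$. If $\V(t,\xi)$ denotes the least energy of a trajectory ending in $\xi$, then under regularity assumptions
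\begin{equation}\label{eq:obs}
\dot{\widehat x}_{\mathrm M}=f(\xM)+\nabla^2\V(t,\xM)^{-1}\J_h(\xM)^\top(y-h(\xM)),
\end{equation}
with $\J_h$ the Jacobian of $h$. See \cite{Fle} for a derivation and \cite{BS,Sch} for well-posedness under small disturbances.

The function $\V$ solves a Hamilton--Jacobi--Bellman equation in $n$ variables, so the observer is commonly considered to be subject to the curse of dimensionality. It has been approximated using max-plus algebra \cite{FM}, neural networks \cite{BK}, polynomial regression \cite{BKS} and, in discrete time, Taylor expansions \cite{Kre}. Breiten, Ramme and Schr\"oder \cite{BRS} recently introduced the higher order extended Kalman filter (HOEKF), which propagates the derivatives of $\V$ up to order $k$ along the estimate. It performs very well in their experiments, but has $\binom{n+k}{k}-1$ states. They leave an implementation that scales to large $n$ for future work and suggest tensor methods as a starting point. This raises a question that does not depend on the method: how many states does a filter need in order to follow $\xM$ to accuracy $\eps$ when $n$ is large?

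We call a causal map from outputs to estimates a \emph{filter with $N$ states} if, for every $t$, there is a vector in $\R^N$, depending continuously on $y|_{[0,t]}\in L^2$, such that the estimates from time $t$ on depend on $y|_{[0,t]}$ only through this vector. Any well-posed system of $N$ differential equations driven by $y$ is an example. The results of this work are the following.
\begin{itemize}
\item Suppose that the system is analytic and the observer is well conditioned in the sense of Assumption~\ref{ass}. For fixed $p$ and a fixed constant in that assumption, Theorem~\ref{thm:upper} gives a filter with
\[
n\,\exp\big(O(\sqrt{\log(1/\eps)})\big)
\]
states whose error never exceeds $\eps$. Its work per unit time is that of one evaluation of the model, times a factor of the same form. This factor is independent of $n$ and grows more slowly than any power of $1/\eps$.
\item The drift may contain a symmetric negative semidefinite matrix whose norm does not enter the bounds. The factor then becomes $\exp(O(\sqrt{\log(1/\eps)\log\log(1/\eps)}))$. Remark~\ref{rem:pde} deduces mesh independence for a parabolic equation with small disturbances on a finite horizon.
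\item For $p\ge5$, the first factor is optimal up to the constant in the exponent, see Theorem~\ref{thm:lower} and Corollary~\ref{cor}. In the worst case, the necessary number of states grows at least exponentially with $n$ until $n$ is of order $\sqrt{\log(1/\eps)}$.
\end{itemize}

The construction combines several known ideas. Solving the optimality system on a window, instead of computing $\V$, is the principle of moving horizon estimation \cite{RRM,Kre} and of its real-time variants \cite{KDKSB}. Windows of logarithmic length suffice by exponential decay of sensitivity \cite{GSS,NA}. A discretization of fixed order, however, costs a power of $1/\eps$. We therefore record $y$ through iterated integrals \cite{Che,Fli}, which are known to give schemes of high order for measurable inputs \cite{GK} and error estimates free of the dimension \cite{BGLY}. Stiffness is treated by exponential sums, as in fast convolution quadrature \cite{SLL}. The lower bound uses a cascade of the type studied by Marcus and Willsky \cite{MW}, and Borsuk's theorem as in the theory of nonlinear widths \cite{DHM}. In contrast to the nonexistence theorem of \cite{HMS} for exact stochastic filters, it quantifies the cost of approximation.

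\section{Some results on exponential sums and banded iterations}

Throughout, $|\cdot|$ is the Euclidean norm on real or complex vectors. Matrices carry the induced norm, and $\|\cdot\|$ applied to a function is its $L^2(0,t)$ norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

\subsection{Exponential sums}

We recall a fact on Gauss quadrature \cite[Ch.~19]{Tre}. If a function is holomorphic and bounded by one in the Bernstein ellipse of parameter $\varrho>1$ around a segment, then the rule with $i$ nodes has an error of at most $C_\varrho\varrho^{-i}$ times the length of the segment. The moduli of the weights sum to this length. By duality, the error bound also holds for vector-valued functions.

\begin{lemma}\label{lem:exp}
For $\vartheta\in(0,\frac12)$ there are $q\le C\log^4(1/\vartheta)$ triples $(c_b,\zeta_b,\alpha_b)\in\C^3$ with $\re\zeta_b>0$ and the following property. If a vector-valued function $H$ is holomorphic with $|H|\le1$ on $\{\re g>0\}$, then
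\[
\mathcal IH(g)=\sum_{b=1}^qc_bH(\zeta_b)\ee^{-\alpha_bg}
\]
satisfies $|\mathcal IH|\le2$ on $[0,1]$ and $|\mathcal IH-H|\le2\vartheta$ on $[\vartheta,1]$.
\end{lemma}

\begin{proof}
Since $|H'(g)|\le1/g$ for $g>0$, it suffices to approximate $H(g+\vartheta^2)$ within $\vartheta$ on $[0,1]$. Write
\[
H(g+\vartheta^2)=\frac1{2\pi\mathrm i}\oint\frac{H(\zeta+\vartheta^2)}{\zeta-g}\dd\zeta
\]
along the triangle with vertices $-\vartheta^2/2$ and $2\pm2\mathrm i$. The contour can be cut into $O(\log(1/\vartheta))$ segments, each shorter than a quarter of its distance from $[0,1]\cup\{\re\zeta=-\vartheta^2\}$. Gauss quadrature with $O(\log(1/\vartheta))$ nodes per segment has error at most $\vartheta/2$, and the moduli of its weights have a bounded sum.

For each node $\zeta$ there is a unit complex number $\omega$ such that $z=\omega(\zeta-g)$ satisfies $|\arg z|\le3\pi/8$ and $c\vartheta^2\le|z|\le4$ for all $g\in[0,1]$. In $1/z=\int_0^\infty\ee^{-sz}\dd s$, restrict the integral to $[c\vartheta,C\vartheta^{-3}]$ and cut this range into $O(\log(1/\vartheta))$ dyadic intervals. The integrand is bounded by one on the sector $|\arg s|\le\pi/8$, which contains a Bernstein ellipse of fixed parameter around each interval. Hence $O(\log(1/\vartheta))$ nodes per interval approximate $1/z$ within any prescribed fixed multiple of $\vartheta$. Inserting this rule into the first one gives $\mathcal I$.
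\end{proof}

\subsection{Banded iterations}

The next lemma is a nonlinear version of the argument for the decay of inverses of band matrices \cite{DMS}. For a block vector $e=(e_j)$ we put $|e|_\infty=\max_j|e_j|$.

\begin{lemma}\label{lem:band}
Let $\gamma\in(0,1]$, $K\ge1$, $K_*=20\gamma^{-2}$ and $\delta_*=(8KK_*^2)^{-1}$. Let $P$ be block tridiagonal with $\|P\|\le1-\gamma$, and let $0<\rho_j\le\delta_*$ satisfy $\rho_{j\pm1}\le\ee^{\gamma/4}\rho_j$. Suppose that $e^{i+1}=Pe^i+d^i$, that $|e^0|_\infty\le\delta_*$, and that
\[
|d^i_j|\le K\max_{|l-j|\le1}|e^i_l|^2+\rho_j\qquad\text{whenever }|e^i|_\infty\le1/K .
\]
Then $|e^i_j|\le K_*(\ee^{-\gamma i/4}\delta_*+\rho_j)$ for all $i$ and $j$.
\end{lemma}

\begin{proof}
Row $j$ of $P^i$ involves only the blocks $l$ with $|l-j|\le i$. So if $|d_l|\le\sigma_l$ and $\sigma_{l\pm1}\le\ee^{\gamma/4}\sigma_l$ for all $l$, then
\begin{equation}\label{eq:power}
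|(P^id)_j|\le\sqrt{2i+1}\,\ee^{-\gamma i}\ee^{\gamma i/4}\sigma_j\le2\gamma^{-1}\ee^{-\gamma i/2}\sigma_j .
\end{equation}
Assume the claim for all $l<i$. Then $|e^l|_\infty\le2K_*\delta_*\le1/K$, and the choice of $\delta_*$ gives $|d^l_j|\le\ee^{-\gamma l/4}\delta_*+2\rho_j$. Applying \eqref{eq:power} to $e^i=P^ie^0+\sum_{l<i}P^{i-1-l}d^l$ and summing the geometric series, we obtain
\[
|e^i_j|\le2\gamma^{-2}\big(7\ee^{-\gamma i/4}\delta_*+6\rho_j\big).\qedhere
\]
\end{proof}

\section{A filter with memory linear in the dimension}

We split the drift as
\[
f(x)=Ax+F(x),\qquad A=A^\top\preceq0 ,
\]
so that $\|\ee^{gA}\|\le1$ for $\re g\ge0$. The choice $A=0$ is always possible. A set $\Omega\subset\C^n$ is called \emph{invariant} if $\ee^{gA}\Omega\subset\Omega$ for $\re g\ge0$. Balls around the origin are invariant, and for $A=0$ every set is.

Critical points of \eqref{eq:cost} correspond, through $v=G^\top\lambda$, to solutions $z=(x,\lambda)$ of
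\begin{equation}\label{eq:bvp}
\begin{gathered}
\dot z=\diag(A,-A)z+\sum_{a=0}^py_a(s)X_a(z),\\
x(0)=x_0+\Gamma^{-1}\lambda(0),\qquad\lambda(t)=0 .
\end{gathered}
\end{equation}
Here $y_0=1$, $X_0=(F+GG^\top\lambda,\,-\J_F^\top\lambda+\J_h^\top h)$, and $X_a=(0,-\nabla h_a)$ for $a\ge1$. Let $T\in(0,\infty]$ and $M\ge2$.

\begin{assumption}\label{ass}
The following holds for all finite $t\in[0,T]$.
\begin{enumerate}
\item $\|G\|,\|\Gamma^{-1}\|\le M$, and the $L^2$ norm of $y$ on every interval of length at most one is at most $M$.
\item $E_t$ has a unique minimizer, and $\xM$ is continuous. The associated solution $z^t=(x^t,\lambda^t)$ of \eqref{eq:bvp} satisfies $|\lambda^t|\le M$.
\item All $x^t$ take values in one invariant set $\Omega$. The maps $F$ and $h$ extend holomorphically to its complex $1/M$-neighborhood and are bounded by $M$ there.
\item If $\dot w=\mathcal A^t(s)w$ is the linearization of the differential equation in \eqref{eq:bvp} at $z^t$, then all $w=(\xi,\pi)\in H^1(0,t;\R^{2n})$ satisfy
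\begin{equation}\label{eq:cond}
\|w\|\le M\big(\|\dot w-\mathcal A^tw\|+|\xi(0)-\Gamma^{-1}\pi(0)|+|\pi(t)|\big).
\end{equation}
\end{enumerate}
\end{assumption}

Work is counted in exact arithmetic. Let $\mathcal C\ge n$ bound the length of straight-line programs, built from the arithmetic operations and $\exp$, that evaluate $F$ and $h$ on the domain in (iii) and that multiply a vector by $G$, $G^\top$, $\Gamma^{-1}$ or $\ee^{gA}$. Such programs are needed only for the operation count.

\begin{theorem}\label{thm:upper}
For $\eps\in(0,\frac12)$ put $L=\log(1/\eps)$ and
\[
B=(Mp)^C\exp\big(C\sqrt{\ell L}\big),\qquad
\ell=\begin{cases}\log(p+1)&\text{if }A=0,\\ \log(p+1+L)&\text{otherwise,}\end{cases}
\]
with a suitable absolute constant $C$. There is a filter with at most $nB$ states, depending only on the system, $\Gamma$, $M$ and $\eps$, whose estimate $\widetilde x$ satisfies
\[
|\widetilde x(t)-\xM(t)|\le\eps\qquad\text{for all finite }t\in[0,T]
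\]
whenever Assumption~\ref{ass} holds. The filter consists of a linear differential equation of dimension at most $B$, whose coefficients are affine in $y$, and of discrete updates. The updates take at most $\mathcal CB$ operations per unit time, and reading off an estimate takes at most $\mathcal CB$ operations.
\end{theorem}

Apart from their possible influence on $M$, neither $n$ nor $T$ nor $\|A\|$ enters $B$. We discuss the assumption before turning to the proof.

\begin{remark}
Parts (ii) and (iv) are a quantitative form of \cite[Assumption~3.2]{BRS}, which asks for a unique minimizer with a regular Hessian. Indeed, suppose that $\V(t,\cdot)$ is $C^2$ near $\xM(t)$ and that the infimum defining it is attained there. Then the backward flow of \eqref{eq:bvp} maps the graph of $\nabla\V(t,\cdot)$ into $\{\lambda=\Gamma(x-x_0)\}$. Both sets have dimension $n$. Hence a solution of $\dot w=\mathcal A^tw$ has $\pi(0)=\Gamma\xi(0)$ exactly if $\pi(t)=\nabla^2\V(t,\xM(t))\xi(t)$. So the Hessian is regular if and only if \eqref{eq:cond} holds with some constant. If $\xM$ is continuous, this constant can be taken uniform on a compact time interval. No smallness of the disturbances is involved.
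\end{remark}

For small disturbances, the assumption follows from conditions on the system. Let $\bar x$ be the trajectory of \eqref{eq:sys} that generates $y$. On long horizons we use the detectability and stabilizability inequalities
\begin{equation}\label{eq:DS}
\begin{aligned}
\|\xi\|&\le M_0\big(|\xi(0)|+\|\dot\xi-\J_f(\bar x)\xi\|+\|\J_h(\bar x)\xi\|\big),\\
\|\pi\|&\le M_0\big(|\pi(t)|+\|\dot\pi+\J_f(\bar x)^\top\pi\|+\|G^\top\pi\|\big),
\end{aligned}
\end{equation}
required for all $t$ and all $\xi,\pi\in H^1(0,t;\R^n)$.

\begin{lemma}\label{lem:small}
Let $M_0\ge2$ and $\|G\|,\|\Gamma^{-1}\|\le M_0$. Let $\bar x$ take values in an invariant set on whose $1/M_0$-neighborhood $F$ and $h$ are holomorphic and bounded by $M_0$. Assume one of the following.
\begin{enumerate}[label=(\alph*)]
\item $T\le M_0$.
\item \eqref{eq:DS} holds and every $E_t$ is strictly convex.
\item \eqref{eq:DS} holds, the second derivatives of $f$ and $h$ are bounded by $M_0$ on $\R^n$, and for every $t$ any two trajectories satisfy
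\begin{equation}\label{eq:incr}
\|x-x'\|\le M_0\big(|x(0)-x'(0)|+\|v-v'\|+\|h(x)-h(x')\|\big).
\end{equation}
\end{enumerate}
Then there are $\delta>0$ and $M$, depending only on $M_0$, such that Assumption~\ref{ass} holds whenever $|\eta|,\|v\|_{L^\infty},\|\mu\|_{L^\infty}\le\delta$.
\end{lemma}

\begin{proof}
In this proof, constants depend on $M_0$. In case (a), Gronwall's inequality gives \eqref{eq:DS} with such a constant. With the Jacobians taken along $\bar x$, put
\[
\mathcal Lw=(\dot\xi-\J_f\xi-GG^\top\pi,\ \dot\pi+\J_f^\top\pi-\J_h^\top\J_h\xi)
\]
and $\mathcal Bw=(\xi(0)-\Gamma^{-1}\pi(0),\pi(t))$. If $\mathcal Bw=0$, integrating the derivative of $\pi^\top\xi$ yields
\[
\pi(0)^\top\Gamma^{-1}\pi(0)+\|\J_h\xi\|^2+\|G^\top\pi\|^2\le\|\mathcal Lw\|\,\|w\| ,
\]
and \eqref{eq:DS} gives $\|w\|\le C\|\mathcal Lw\|$. General boundary values are removed by subtracting a function $(\ee^{s(A-I)}\xi_0,\ee^{(t-s)(A-I)}\pi_1)$. Thus
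\begin{equation}\label{eq:L2}
\|w\|\le C(\|\mathcal Lw\|+|\mathcal Bw|).
\end{equation}
In particular, the linear boundary value problem is uniquely solvable. Apply \eqref{eq:L2} to $\ee^{-\alpha|s-s'|}w(s)$ with a small fixed $\alpha>0$ and arbitrary $s'$. This bounds the $L^2$ norm of $w$ on every unit interval by $C(\|\mathcal Lw\|_{L^\infty}+|\mathcal Bw|)$. Variation of constants, backward for $\pi$ and then forward for $\xi$, gives the same bound for $\|w\|_{L^\infty}$.

For $z=(\bar x,0)+w$, problem \eqref{eq:bvp} reads $\mathcal Lw=\mathcal N(w)$, $\mathcal Bw=(-\eta,0)$. Here $\mathcal N(0)=O(\delta)$, and $\mathcal N$ has Lipschitz constant $O(\delta)$ on an $L^\infty$ ball of radius $O(\delta)$. For small $\delta$, the contraction principle gives a unique solution $z^t$ in this ball. It is continuous in $t$ by uniqueness and compactness. Its linearization differs from $\mathcal L$ by $O(\delta)$, so \eqref{eq:L2} implies \eqref{eq:cond}. For $\Omega$ we take the $1/(2M_0)$-neighborhood of the given invariant set.

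It remains to show that $z^t$ gives the unique minimizer, which is clear in case (b). Let $(x',v')$ be a competitor, and write $[\,\cdot\,]$ for the difference between its quantities and those of $z^t$. Integrating the derivative of $(\lambda^t)^\top[x]$ shows that
\begin{align*}
[E_t]={}&\tfrac12|[x](0)|_\Gamma^2+\tfrac12\|[v]\|^2+\tfrac12\|[h]\|^2\\
&-\int_0^t(\lambda^t)^\top\big([f]-\J_f(x^t)[x]\big)+(y-h(x^t))^\top\big([h]-\J_h(x^t)[x]\big)\dd s .
\end{align*}
In case (c), the integral is at most $C\delta\|[x]\|^2$ in modulus. By \eqref{eq:incr}, $[E_t]>0$ for every competitor other than $z^t$ itself. In case (a), a competitor with $[E_t]\le0$ has energy $O(\delta^2)$. By Gronwall's inequality it stays within $O(\delta)$ of $x^t$ and satisfies \eqref{eq:incr} with some constant, so the same argument applies.
\end{proof}

\begin{remark}\label{rem:pde}
Consider $\partial_tu=\partial_{xx}u+u-u^3+\sum_{i\le m}g_iv_i$ on $(0,1)$ with Dirichlet conditions, $g_i\in H^1_0$, and $p$ point sensors. Discretize it with $n$ sine functions, orthonormal in $H^1_0$, and let $\Gamma=I$. Take the discrete Laplacian for $A$. Since $H^1_0$ is an algebra, $F$ and $h$ are bounded on complex balls uniformly in $n$, and the fast Fourier transform gives $\mathcal C=O(n\log n)$. Let $T<\infty$ and let the true trajectories be bounded uniformly in $n$. By Lemma~\ref{lem:small}(a), for disturbances below a threshold independent of $n$, the filter needs $n\,\eps^{-o(1)}$ states and $n\log n\cdot\eps^{-o(1)}$ operations per unit time. For the wave equation of \cite{BRS}, the linear part has to be included in $F$. Then $M$ grows with the highest frequency, and we do not claim mesh independence.
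\end{remark}

The rest of the section proves Theorem~\ref{thm:upper}. We put
\begin{equation}\label{eq:par}
\Delta=\big\lceil Mp\,\ee^{\sqrt{\ell L}}\big\rceil^{-c_0},\quad
\tau=\Delta^{c_1},\quad
k=\Big\lceil4c_2+\frac{4L}{\log(1/\Delta)}\Big\rceil,\quad
\eps_1=\Delta^{k/4},
\end{equation}
so that $\eps_1\le\Delta^{c_2}\eps$. The absolute integers $c_0,c_1,c_2$ are chosen sufficiently large, in this order.

\subsection{Compressing the output on a short interval}

Let $r=1/(8M)$ and $Z=\Omega\times\{\lambda\in\C^n:|\lambda|\le M\}$, and write $Z_\varrho$ for the open $\varrho$-neighborhood of $Z$. By Cauchy's estimates, each $X_a$ and its Jacobian are bounded by $M^C$ on $Z_{4r}$. The sum $\sum_ay_a(s)X_a$ and its Jacobian are bounded there by $\beta(s)=M^C(1+|y(s)|)$.

A \emph{cell} is an interval $I=[s_0,s_1]$ of length at most $\Delta$. On a cell we prescribe the incoming values $u=(u^x,u^\lambda)=(x(s_0),\lambda(s_1))$ and solve
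\begin{equation}\label{eq:cell}
z(s)=\big(\ee^{(s-s_0)A}u^x,\ee^{(s_1-s)A}u^\lambda\big)+\sigma\sum_{a=0}^p\int_I\mathcal G(s-s')X_a(z(s'))\,y_a(s')\dd s' .
\end{equation}
Here $\mathcal G(s)=\diag(\mathbf 1_{s>0}\ee^{sA},-\mathbf 1_{s<0}\ee^{-sA})$, and $\sigma\in\C$ is an auxiliary parameter. For $u\in Z_r$ the first term stays in $Z_r$. If $|\sigma|\int_I\beta\le r$, the right-hand side is a contraction on the ball of radius $r$, in the supremum norm, around that term. Since $\int_I\beta\le M^C\sqrt\Delta$, this covers $|\sigma|\le\Delta^{-1/4}$ for large $c_0$.

The outgoing values $\Phi_\sigma(u)=(x(s_1),\lambda(s_0))$ are therefore holomorphic in $(\sigma,u)$. They differ by at most one from $\Phi_{\mathrm{lin}}u=(\ee^{|I|A}u^x,\ee^{|I|A}u^\lambda)$. We write $\Phi$ for the map with $\sigma=1$. The restriction of $z^t$ to a cell is the solution with $\sigma=1$ for its own incoming values.

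\begin{lemma}\label{lem:cell}
There is a linear differential equation of dimension at most $\Delta^{-C}$, with coefficients affine in $y$ and a fixed initial value at $s_0$, whose state at $s_1$ determines a holomorphic map $\Psi$ with $|\Psi-\Phi|\le\eps_1$ on $Z_r$. Evaluating $\Psi(u)$, or the product of $\J_\Psi(u)^\top$ with a vector, takes at most $\mathcal C\Delta^{-C}$ operations.
\end{lemma}

\begin{proof}
\emph{Expansion.} By Cauchy's estimates, truncating the Taylor series of $\Phi_\sigma$ in $\sigma$ after degree $k$ causes an error of at most $2\Delta^{(k+1)/4}\le\eps_1/2$ at $\sigma=1$.

Insert the Taylor series of the $X_a$ into \eqref{eq:cell} and iterate. The coefficient of $\sigma^j$ is then a $j$-fold integral against the measures $y_a\dd s$, with a kernel that does not depend on these measures. After ordering the times, it takes the form
\begin{equation}\label{eq:volt}
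\sum_{w\in\{0,\dots,p\}^j}\ \int_{s_0<t_1<\dots<t_j<s_1}H_w(g_0,\dots,g_j;u)\prod_{i=1}^jy_{w_i}(t_i)\dd t ,
\end{equation}
where $g_0=t_1-s_0$, $g_1=t_2-t_1$, \dots, $g_j=s_1-t_j$ are the gaps. The same computation applies to point masses $\theta_i$ placed at $t_i$ in channel $w_i$. It identifies $H_w$ as the coefficient of $\theta_1\cdots\theta_j$ in the outgoing values of the finite system
\begin{equation}\label{eq:finite}
z(s)=\big(\ee^{(s-s_0)A}u^x,\ee^{(s_1-s)A}u^\lambda\big)+\sum_{i=1}^j\theta_i\,\mathcal G(s-t_i)X_{w_i}(z(t_i)),
\end{equation}
in which $s\in\{s_0,t_1,\dots,t_j,s_1\}$.

The times enter \eqref{eq:finite} only through matrices $\ee^{gA}$ with $g$ a sum of gaps. The system thus remains a contraction for complex gaps with $\re g_i\ge0$ and for $|\theta_i|\le M^{-C}/k$. So $H_w$ is holomorphic in the gaps and in $u$, and $|H_w|\le\kappa:=(kM^C)^k$.

\emph{Separation of the gaps.} If $A=0$, then $H_w$ does not depend on the gaps, and we use the single triple $(1,1,0)$, so that $q=1$. Otherwise we apply Lemma~\ref{lem:exp} to each gap in turn. The error in $H_w$ is at most $(k+1)2^{k+1}\vartheta\kappa$ if all gaps are at least $\vartheta$, and it is always at most $2^{k+2}\kappa$. Over the set where some gap is below $\vartheta$, the integral of $\prod_i|y_{w_i}(t_i)|$ is at most $(k+1)M\sqrt\vartheta$. Over the whole simplex it is at most one. The total error in the terms \eqref{eq:volt} with $j\le k$ is therefore at most $(kpM)^{Ck}\sqrt\vartheta$. We choose $\vartheta$ so that this equals $\eps_1/2$.

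We have obtained the approximation
\[
\Psi(u)=\Phi_{\mathrm{lin}}u+\sum_{j=1}^k\sum_{w,b}S_{w,b}(s_1)\,c_{b_0}\cdots c_{b_j}\,H_w(\zeta_{b_0},\dots,\zeta_{b_j};u),
\]
where $w\in\{0,\dots,p\}^j$ and $b\in\{1,\dots,q\}^{j+1}$. The number $S_{w,b}$ is the integral in \eqref{eq:volt} with $\prod_i\ee^{-\alpha_{b_i}g_i}$ in place of $H_w$. As functions of the right end point, these numbers solve
\begin{equation}\label{eq:sig}
\dot S_{\emptyset,b'}=-\alpha_{b'}S_{\emptyset,b'},\qquad
\dot S_{wa,bb'}=-\alpha_{b'}S_{wa,bb'}+y_aS_{w,b},
\end{equation}
with initial values one and zero, respectively.

\emph{Size.} Put $D=\log(1/\Delta)$, so that $D\ge\sqrt{\ell L}$ and $D\ge\log(Mp)$. From $k\le C+4L/D$ we get $k\log(p+1)\le CD$. Thus $\log(1/\vartheta)\le CD^2$ and $q\le CD^8$. If $A\neq0$, then $L\log D\le D^2$. For $D\le2+L$ this follows from $\log D\le\ell$, and otherwise from $L\le D$. Hence $k\log q\le CD$, and \eqref{eq:sig} has at most $\Delta^{-C}$ components.

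\emph{Work.} Reverse differentiation computes the product of a transposed Jacobian with a vector at a constant multiple of the length of the program \cite{GW}. In particular, each $X_a$ costs $O(\mathcal C)$. To find $H_w$, perform $j$ fixed point steps for \eqref{eq:finite} over the algebra $\C[\theta_1,\dots,\theta_j]/(\theta_1^2,\dots,\theta_j^2)$. Each step makes one more degree exact, and each operation in this algebra costs at most $C^k\le\Delta^{-C}$. This bounds the cost of $\Psi$. A second reverse differentiation treats $\J_\Psi^\top$.
\end{proof}

By Cauchy's estimates, the first two derivatives of $\Phi$ are bounded by $M^C$ on $Z_{r/2}$, and $\|\J_\Psi-\J_\Phi\|\le M^C\eps_1$ there. From now on all arguments are real and we replace $\Psi$ by its real part, which preserves these bounds.

\subsection{The matching equations}

Let $t\in[\nu\Delta,(\nu+1)\Delta]$. Divide $[0,t]$ into the cells $I_j=[j\Delta,(j+1)\Delta]$ for $j<\nu$ and $I_\nu=[\nu\Delta,t]$, with associated maps $\Phi_j$ and $\Psi_j$. For $U=(u_0,\dots,u_\nu)$ define $R^t(U)$ by
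\begin{align*}
R_0^x&=u_0^x-x_0-\Gamma^{-1}\Phi_0^\lambda(u_0),&R_j^x&=u_j^x-\Phi^x_{j-1}(u_{j-1})\quad(j\ge1),\\
R_\nu^\lambda&=u_\nu^\lambda,&R_j^\lambda&=u_j^\lambda-\Phi^\lambda_{j+1}(u_{j+1})\quad(j<\nu).
\end{align*}
The incoming values $U^t$ of $z^t$ satisfy $R^t(U^t)=0$ and $\xM(t)=\Phi_\nu^x(u^t_\nu)$. Let $\bD$ be the Jacobian of $R^t$ at $U^t$. Each equation involves at most two neighboring blocks, so $\bD^\top\bD$ is block tridiagonal.

\begin{lemma}\label{lem:sing}
All singular values of $\bD$ lie in $[\Delta^C,\Delta^{-C}]$, where $C$ does not depend on $c_1$ and $c_2$.
\end{lemma}

\begin{proof}
The upper bound follows from the bounds on $\J_{\Phi_j}$. For the lower bound, let $d=\bD e$, and let $w=(\xi,\pi)$ solve $\dot w=\mathcal A^tw$ on each cell $I_j$ with incoming values $e_j$. Then $d$ consists of the jumps of $w$ and of the two boundary terms in \eqref{eq:cond}. On $I_j$, with $s'=s-j\Delta$, set
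\[
w_0(s)=\Big(\mathbf 1_{j\ge1}\big(1-\tfrac{s'}\Delta\big)\ee^{s'A}d_j^x,\ \mathbf 1_{j<\nu}\tfrac{s'}\Delta\,\ee^{(\Delta-s')A}d_j^\lambda\Big).
\]
Then $w-w_0$ is continuous and has the same boundary terms. The matrix $A$ cancels in $\dot w_0-\mathcal A^tw_0$. Hence this expression, taken cell by cell, has $L^2$ norm at most $\Delta^{-C}|d|$, and so does $w_0$. Now \eqref{eq:cond} gives $\|w\|\le\Delta^{-C}|d|$.

For $s<s''$ in $I_j$, variation of constants shows that
\[
|\xi(s'')|\le|\xi(s)|+M^C\|w\|_{L^2(I_j)},\qquad|\pi(s)|\le|\pi(s'')|+M^C\|w\|_{L^2(I_j)} .
\]
For $j<\nu$, averaging over the cell bounds the outgoing values of $w$ by $\Delta^{-C}\|w\|_{L^2(I_j)}$. On the last cell, the outgoing value of $\pi$ is bounded by using $\pi(t)=d^\lambda_\nu$. Every component of $e$ differs from the corresponding component of $d$ by at most one of these outgoing values, multiplied by $\Gamma^{-1}$ in one case. Thus $|e|\le\Delta^{-C}|d|$.
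\end{proof}

Let $\widetilde R^t$ be defined like $R^t$, with $\Psi_j$ in place of $\Phi_j$. Fix $K=\Delta^{-C}$, with $C$ independent of $c_1$ and $c_2$, so large that the singular values of $\bD$ lie in $[1/K,K]$ and that the following holds. For $U=U^t+e$ with $|e_l|\le1/K$ for $|l-j|\le1$,
\begin{equation}\label{eq:taylor}
K^{-2}\big|\big(\J_{\widetilde R^t}(U)^\top\widetilde R^t(U)-\bD^\top\bD e\big)_j\big|\le K\Big(\max_{|l-j|\le1}|e_l|^2+\eps_1\Big),
\end{equation}
and the same estimate holds for $R^t$ without the term $\eps_1$. This is possible by Taylor's theorem. Put $\gamma=K^{-4}$. Every principal submatrix of $I-K^{-2}\bD^\top\bD$ then has norm at most $1-\gamma$. We take $K_*$ and $\delta_*$ from Lemma~\ref{lem:band}.

\begin{lemma}\label{lem:drift}
If $c_1$ is large and $\nu\Delta\le t\le t'\le\min\{t+\tau,(\nu+1)\Delta\}$, then
\[
|u_j^{t'}-u_j^t|\le\tfrac12\delta_*\,\ee^{-\gamma(\nu-j)/4},\qquad0\le j\le\nu .
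\]
\end{lemma}

\begin{proof}
Let $e=U^{t'}-U^t$, and suppose first that $|e|_\infty\le\delta_*$. On $[\nu\Delta,t]$, the incoming values of $z^{t'}$ differ from $u_\nu^{t'}$ by $(0,\lambda^{t'}(t))$, and $|\lambda^{t'}(t)|\le\int_t^{t'}\beta\le M^C\sqrt\tau$. Hence $R^t(U^{t'})$ vanishes except in the equation containing $\Phi_\nu^\lambda$, where it is at most $M^C\sqrt\tau$.

By \eqref{eq:taylor} for $R^t$, the constant sequence $e^i=e$ satisfies the hypotheses of Lemma~\ref{lem:band} with $P=I-K^{-2}\bD^\top\bD$ and $\rho_j=M^C\sqrt\tau\,\ee^{-\gamma(\nu-j)/4}$. Letting $i\to\infty$ gives the assertion for large $c_1$.

Finally, $e$ depends continuously on $t'$, since $z^{t'}$ is the backward solution from $(\xM(t'),0)$. It vanishes for $t'=t$, and we have shown that $|e|_\infty\notin(\delta_*/2,\delta_*]$. So $|e|_\infty\le\delta_*$ holds throughout.
\end{proof}

\subsection{The filter}

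Put $W=\lceil8\gamma^{-1}\log(1/\eps_1)\rceil$, so that $\ee^{-\gamma W/4}\le\eps_1^2$. The filter stores the vectors $u_j$ and the numbers \eqref{eq:sig} for the cells $j_0\le j\le\nu$. The block $u_{j_0}$ is frozen and the later blocks are active. Initially $\nu=0$, $u_0=(x_0,0)$ and $j_0=-1$, meaning that there is no frozen block. A \emph{correction} at time $t$ consists of $W$ simultaneous gradient steps
\[
u_j\leftarrow u_j-K^{-2}\big(\J_{\widetilde R^t}(U)^\top\widetilde R^t(U)\big)_j,\qquad j_0<j\le\nu ,
\]
which involve only stored quantities. The filter runs as follows.
\begin{enumerate}[label=(\arabic*)]
\item Integrate \eqref{eq:sig} on the current cell, and apply a correction at every multiple of $\tau$.
\item After the correction at $t=(\nu+1)\Delta$, check whether $\nu-j_0=2W$. If so, increase $j_0$ by $W$ and delete the earlier cells. In either case, append $u_{\nu+1}=(\Psi^x_\nu(u_\nu),0)$ and increase $\nu$ by one.
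\item To read off the estimate at any time $t$, apply a correction to a copy of $U$ and return $\widetilde x(t)=\Psi_\nu^x(u_\nu)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $e=U-U^t$, with $e_{-1}=0$, and put $K_1=3KK_*$. We show by induction over the multiples of $\tau$ that every correction starts with
\begin{equation}\label{eq:inv}
|e_j|\le\delta_*\quad(j_0<j\le\nu),\qquad|e_{j_0}|\le3K_1\eps_1 .
\end{equation}
At $t=0$ we have $e=0$.

Assume \eqref{eq:inv}. By \eqref{eq:taylor}, the active errors during the correction satisfy the hypotheses of Lemma~\ref{lem:band}, with $P$ the active principal submatrix of $I-K^{-2}\bD^\top\bD$ and
\[
\rho_j=K\eps_1+3\ee^{-\gamma(j-j_0)/4}|e_{j_0}| .
\]
Here the frozen block enters only the equation $j=j_0+1$, where it contributes at most $2|e_{j_0}|$, and $\rho_j\le\delta_*$ for large $c_2$. After the correction, therefore,
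\begin{equation}\label{eq:after}
|e_j|\le K_1\big(\eps_1+\ee^{-\gamma(j-j_0)/4}|e_{j_0}|\big)\le4K_1^2\eps_1 .
\end{equation}
It follows that $|\Psi_\nu^x(u_\nu)-\xM(t)|\le M^CK_1^2\eps_1$. For large $c_2$, this number and the bound in \eqref{eq:after} are at most $\min\{\eps,\delta_*/2\}$. This is the required accuracy of $\widetilde x(t)$. It also bounds the error of every active block, including an appended one, by $\delta_*/2$. By Lemma~\ref{lem:drift}, $U^t$ moves by at most $\delta_*/2$ until the next multiple of $\tau$. So the first part of \eqref{eq:inv} persists.

A block is frozen when $j-j_0=\nu-j=W$. By \eqref{eq:after}, its error at that moment is at most $2K_1\eps_1$. By Lemma~\ref{lem:drift}, the entire later movement of $u_j^t$ is at most
\[
\frac\Delta\tau\sum_{i\ge W}\ee^{-\gamma i/4}\le\frac{C\eps_1^2}{\tau\gamma}\le\eps_1
\]
for large $c_2$. This gives the second part of \eqref{eq:inv} and closes the induction.

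At most $2W+1$ cells are stored, each with $2n+\Delta^{-C}$ numbers that depend continuously on $y$. By Lemma~\ref{lem:cell}, a correction costs at most $W^2\mathcal C\Delta^{-C}$ operations, and there are $1/\tau$ corrections per unit time. Since $W$ and $1/\tau$ are at most $\Delta^{-C}$, the stated bounds follow from \eqref{eq:par}.
\end{proof}

\section{A matching lower bound}

Later measurements change the optimal explanation of earlier ones. We use this effect to build a system of small dimension whose observer acts as a large memory. The output on $[0,1]$ writes a table of numbers, and the later output selects the entry to be returned.

\begin{theorem}\label{thm:lower}
There are absolute constants $C_1\ge1$, $M\ge2$ and $\delta>0$ with the following property. For all $p\ge5$ and $k\ge1$ there is a system with quadratic $f$, linear $h$, $\Gamma=I$ and $n\le3kp$ such that
\begin{enumerate}
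\item Assumption~\ref{ass} holds with $A=0$ and $T=\infty$ for all $y$ with $\|y\|_{L^\infty}\le\delta$,
\item every filter whose error at time $k+1$ is at most $p^{-C_1k^2}$ for all these outputs has at least $\lfloor(p-1)/2\rfloor^k$ states.
\end{enumerate}
\end{theorem}

For a system with $A=0$, consider the least number of states of a filter that has error at most $\eps$ for all outputs satisfying Assumption~\ref{ass} with $T=\infty$. Let $N_{p,M}(\eps)$ be the supremum of this number divided by $n$, taken over all dimensions and all systems with $p$ sensors.

\begin{corollary}\label{cor}
Let $p\ge5$, and let $M$ be at least the constant of Theorem~\ref{thm:lower}. For all sufficiently small $\eps$, depending on $p$ and $M$,
\[
c\sqrt{\log p\,\log(1/\eps)}\le\log N_{p,M}(\eps)\le C\sqrt{\log p\,\log(1/\eps)} .
\]
Moreover, the number of states needed on this class is not bounded by any polynomial in $n$ and $\log(1/\eps)$.
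\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. For the other claims, apply Theorem~\ref{thm:lower} with $k=\lfloor\sqrt{L/(C_1\log p)}\rfloor$, where $L=\log(1/\eps)$. It gives a system of dimension $n\le3p\sqrt L$ that requires $\exp(c\sqrt{L\log p})$ states.
\end{proof}

In particular, on this class no tensor format with a number of parameters polynomial in $n$ and in the order can give a version of the HOEKF that converges geometrically in the order, uniformly in $n$ and in time.

\subsection{The system}

Put $d=\lfloor(p-1)/2\rfloor\ge2$. With $1\le j\le k$ and $1\le a\le d$, the system is
\begin{equation}\label{eq:hard}
\begin{aligned}
\dot b_i&=-b_i+v_i\quad(0\le i\le d),&\qquad\dot g_j&=-g_j+\textstyle\sum_a\theta_{j,a}b_a,\\
\dot\theta_{j,a}&=-\theta_{j,a},&\dot\varphi_0&=-\varphi_0,\\
\dot\omega_{j,a}&=-\omega_{j,a}+\tfrac14(\omega_{j+1,a}+\theta_{j,a}),&\dot\varphi_j&=-\varphi_j+g_j\varphi_{j-1},\\
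&&\dot\varphi_{k+1}&=-\varphi_{k+1}+b_0\varphi_k,
\end{aligned}
\end{equation}
where $\omega_{k+1,a}=0$. The sensors measure $b_0,\dots,b_d$ and $\omega_{1,1},\dots,\omega_{1,d}$. If $p$ is even, the last component of $h$ is zero. The $\varphi_0$ component of $x_0$ is $\delta$, and the others vanish. The dimension is $n=2kd+2k+d+3\le3kp$.

Solutions exist globally because the system is a cascade. The measured components are linear in $(x(0),v)$, so $E_t$ is a strictly convex quadratic functional. Furthermore, $|f(x)|\le C(|x|+|x|^2)$ on $\C^n$, and $\xi^\top\J_f(0)\xi\le-\frac12|\xi|^2$ on $\R^n$. The latter gives \eqref{eq:DS} along $\bar x=0$ with an absolute constant. Lemma~\ref{lem:small}(b), applied with $\eta=-x_0$, $v=0$ and $\mu=y$, fixes $\delta$ and $M$ and proves part (i) of the theorem.

The minimization splits into independent problems. The initial values of $g$ and $\varphi$ agree with those in $x_0$, since these components do not affect the sensors. The Euler equation for $b_i$ is $2b_i-\ddot b_i=y_i$, with homogeneous boundary conditions, where $y_i$ now denotes the measurement of $b_i$. Hence any $b_i\in C_c^\infty(0,1)$ is the optimal one, for all $t\ge1$, if we choose $y_i=2b_i-\ddot b_i$.

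\subsection{Writing and reading}

For a smooth path $\Xi$ in $\R^d$ and a word $w\in\{1,\dots,d\}^k$, put
\[
\Sigma_w(s)=\int_{0<t_1<\dots<t_k<s}\dot\Xi_{w_1}(t_1)\cdots\dot\Xi_{w_k}(t_k)\dd t .
\]
These are the coefficients of degree $k$ of the signature of $\Xi$, a power series in noncommuting letters $\mathsf e_1,\dots,\mathsf e_d$. Signatures multiply under concatenation of paths, and a displacement by $\rho$ along the $a$-th axis has signature $\exp(\rho\,\mathsf e_a)$ \cite{Che}.

\begin{lemma}\label{lem:write}
There are a number $\rho\ge d^{-Ck}$, a path $\Xi$ with $\dot\Xi\in C_c^\infty(0,1)$, and a linear map $\chi\mapsto b_0\in C_c^\infty(0,1)$ on $\R^{d^k}$ such that
\[
\int_0^1b_0\,\Sigma_w\dd s=\rho^{k+1}\chi_w\qquad\text{for all }w .
\]
If $|\chi|_\infty\le1$ and $b_a=\frac{\mathrm d}{\mathrm ds}(\ee^s\dot\Xi_a)$ for $a\ge1$, then $b=(b_0,\dots,b_d)$ satisfies $|2b-\ddot b|\le\delta$.
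\end{lemma}

\begin{proof}
Divide $[0,1]$ into $\Lambda=(2k+1)(2d)^k$ equal slots. Assign $2k+1$ consecutive slots to each pair of a word $w'$ and a set $S\subset\{1,\dots,k\}$. In the $j$-th of the first $k$ slots, $\Xi$ moves by $\rho$ along the axis $w'_j$ if $j\in S$, and rests otherwise. In the middle slot, $\Xi$ rests and $b_0$ is a bump with integral $(-1)^{k-|S|}\rho\chi_{w'}$. In the last $k$ slots, $\Xi$ retraces its steps. Outside the middle slots, $b_0=0$. All moves and bumps are rescaled copies of fixed smooth profiles that are constant near the ends of the slot. Then $|2b-\ddot b|\le C\rho\Lambda^4$, and we take $\rho=\delta/(C\Lambda^4)$.

Every completed loop has signature one. So in the middle slot of $(w',S)$ the signature is the ordered product $\prod_{j\in S}\exp(\rho\,\mathsf e_{w'_j})$. Now
\[
\sum_S(-1)^{k-|S|}\prod_{j\in S}\exp(\rho\,\mathsf e_{w'_j})=\prod_{j=1}^k\big(\exp(\rho\,\mathsf e_{w'_j})-1\big),
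\]
and the part of degree $k$ of the right-hand side is $\rho^k\mathsf e_{w'_1}\cdots\mathsf e_{w'_k}$. Multiply by $\rho\chi_{w'}$, sum over $w'$ and take the coefficient of the word $w$.
\end{proof}

\begin{lemma}\label{lem:read}
There is $\varrho\ge d^{-Ck}$ with the following property. For every word $w$ there are measurements of $(\omega_{1,a})_a$, supported in $[1,k+1]$ and bounded by $\delta$, for which the minimizer at time $k+1$ has $\theta_{j,a}(0)=\varrho\,\mathbf 1_{a=w_j}$.
\end{lemma}

\begin{proof}
Let $\psi_i(s)=\ee^{-s}(s/4)^i/i!$ for $0\le i\le k$. We first show that
\begin{equation}\label{eq:mom}
\sum_i|\alpha_i|\le C^k\int_1^{k+1}\Big|\sum_i\alpha_i\psi_i\Big|\dd s\qquad\text{for all }\alpha\in\R^{k+1}.
\end{equation}
For $P(s)=\sum_i\alpha_i(s/4)^i/i!$, Cauchy's estimate gives $|\alpha_i|\le4^k\max_{|s|=k}|P|$. Expand $P$ in the Legendre polynomials of the variable $\zeta=(2s-k-2)/k$. The coefficients are at most $3\int_1^{k+1}|P|$ in modulus. For $|s|=k$ we have $|\zeta|\le5$, and the $i$-th Legendre polynomial is at most $(2|\zeta|+1)^i$ in modulus. Since $\ee^{-s}\ge\ee^{-k-1}$ on $[1,k+1]$, this proves \eqref{eq:mom}. By the Hahn--Banach theorem, any numbers of modulus at most one are the moments against $\psi_0,\dots,\psi_k$ of a function on $[1,k+1]$ bounded by $C^k$.

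Fix $a$ and omit it from the notation. The measured component is
\[
\omega_1(s)=\sum_{j=1}^k\big(\omega_j(0)\psi_{j-1}(s)+\theta_j(0)\psi_j(s)\big).
\]
For a measurement $y$, the optimality conditions state that $\theta_j(0)=m_j$ and $\omega_j(0)=m_{j-1}$, where $m_i=\int_0^{k+1}\psi_i(y-\omega_1)\dd s$. Prescribe $m_0=0$ and $m_j=\varrho\,\mathbf 1_{a=w_j}$. This determines $\omega_1$, and $|\omega_1|\le2\varrho$. It remains to find $y$ with the moments $m_i+\int_0^{k+1}\psi_i\omega_1\dd s$, which are at most $3\varrho$ in modulus. By the first part, there is such a $y$ supported in $[1,k+1]$ with $|y|\le3C^k\varrho$. We take $\varrho=\delta/(3dC^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Given $\chi$ with $|\chi|_\infty\le1$ and a word $w$, choose the measurements of $b$ as $2b-\ddot b$ with $b$ from Lemma~\ref{lem:write}, and the remaining ones by Lemma~\ref{lem:read}. The resulting output is bounded by $\delta$. On $[0,1]$ it depends only on $\chi$, and afterwards only on $w$.

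Along the optimal trajectory for the time $k+1$, the equations \eqref{eq:hard} give
\[
g_j(s)=\varrho\,\ee^{-s}\int_0^sb_{w_j}=\varrho\,\dot\Xi_{w_j}(s),\qquad\varphi_k(s)=\delta\varrho^k\ee^{-s}\Sigma_w(s).
\]
The $\varphi_{k+1}$ component of $\xM(k+1)$ is therefore exactly $\kappa\chi_w$, where
\[
\kappa=\delta\,\ee^{-k-1}\varrho^k\rho^{k+1}>p^{-C_1k^2}
\]
for a suitable absolute constant $C_1$.

Suppose that a filter has fewer than $d^k$ states. Its state at time one is a continuous function of $\chi$ on the sphere $\{|\chi|_\infty=1\}$, which has dimension $d^k-1$. By the Borsuk--Ulam theorem, some $\chi$ and $-\chi$ lead to the same state. Continue both outputs with a word $w$ for which $|\chi_w|=1$. The filter returns the same estimate in both cases, while the two values of $\xM(k+1)$ differ by at least $2\kappa$. So one of the two errors exceeds $p^{-C_1k^2}$.
\end{proof}

\begin{remark}
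Continuity is not needed if memory is counted in bits. By the same argument, the vectors $\chi\in\{-1,1\}^{d^k}$ must lead to pairwise different memory contents at time one. This takes at least $d^k$ bits.
\end{remark}

\section{Conclusion \& Outlook}

For analytic systems with a well-conditioned Mortensen observer, derivative tensors of the value function can be replaced by iterated integrals of the output on a short window. The memory is then linear in the state dimension and grows more slowly than any power of $1/\eps$. For $A=0$ and at least five sensors, the worst-case number of states per dimension is $\exp(\Theta(\sqrt{\log p\,\log(1/\eps)}))$ as $\eps\to0$. The lower bound also limits what any low-rank implementation of the HOEKF can achieve on this class.

Several questions remain. The absolute exponents in the construction are large, the arithmetic and the integration of \eqref{eq:sig} are taken to be exact, and the filter has not been tested numerically. We do not know whether the additional $\log\log(1/\eps)$ is necessary in the parabolic case, nor whether the lower bound persists with fewer than five sensors. The cost for hyperbolic equations under mesh refinement is not determined here. Finally, Assumption~\ref{ass} excludes outputs for which the global minimizer jumps.

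\end{document}
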